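# The Time–Memory Trade-Off of Threshold Learning

Claude

*Autonomous unpublished manuscript*

A trainable threshold detector raises its threshold after a false alarm and lowers it after a false rest. Here the size of the increment may depend on the trial number and on a memory with $M$ states. The time-varying training procedures of Sklansky and Bershad form the case $M=1$.

The constituent densities are assumed to have exponential tails, a unique equal-error point, and a success probability bounded away from 0 and 1. Their location is unknown within a distance $D=e^L$. The shortest training that brings the mean-square error of the threshold below a fixed level is shown to have length of order $L^2/(M\ln L)$. This "time–memory theorem" holds for $M\le L^{1-\eta}$, with $\eta>0$ fixed, and for increments having $O(\ln L)$ significant binary digits.

For arbitrary real increments a weaker bound is proved. It still shows that training of the best possible order, $L$, needs on the order of $L/\ln L$ states, while $L$ states suffice. Linear memory, such as averaging or momentum, does not improve on the order attained with one state.

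For training to a prescribed confidence, the leading constant is found for equally likely signals and success probability at least $1/2$, within stated limits on memory, precision, and confidence. A nearly matching procedure is given for densities of unknown shape that satisfy a margin condition.

## 1. INTRODUCTION

Sklansky and Bershad [1] analyzed the learning curves and variance curves of threshold detectors whose increments depend only on the trial number. They asked how the training procedure should be optimized over a given class of constituent densities. Behind this lies a larger design question: how much training time is lost by fixing the increments in advance, and how much must the observer remember to recover it?

We answer both questions for the translates of a fixed pair of densities, when the initial uncertainty is large. With increments of limited precision, the product of the shortest training length and the number of states is constant in order of magnitude over a wide range. A small counter is therefore worth more than any amount of averaging.

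### 1.1. The Threshold Learning Process

We use the model of [1]. The pairs $(u_n,v_n)$ are independent and identically distributed, with $u_n\in\{0,1\}$ and $\rho=P(u_n=0)$. The constituent density $f_i(v)$ is the joint density of transmitting $i$ and receiving $v$. The observer guesses $w_n=1$ if $v_n\ge k_n$, and $w_n=0$ otherwise. The reinforcement is $e_n=u_n-w_n$. Put

$$F(k)=E(e_n\mid k_n=k)=P(v_n<k)-\rho,\qquad S(k)=P(e_n=0\mid k_n=k).$$

The function $F$ is nondecreasing. Its zero $\theta$ is the equal-error point, which training seeks. We take $k_0=0$.

Except in Section 6, we fix a pair of densities with the following properties.

- **(A1)** $F$ has exactly one zero.
- **(A2)** $0<p\le S(k)\le\bar p<1$ for all $k$.
- **(A3)** $P(|v_n-\theta|\ge a)$ decays exponentially in $a$.

The pair is translated so that $\theta$ is uniformly distributed on $[-D,D]$. We write $L=\ln D$ and suppose that $D$ is large. Positive constants $c,C$, and those implied by $O(\cdot)$, may depend on the densities and the required accuracy. They do not depend on $D$, $M$, or the failure probability $\delta$ introduced below.

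### 1.2. Training Procedures with Memory

An *$M$-state procedure* has a memory $s_n\in\{1,\dots,M\}$, with $s_0$ fixed, and obeys

$$k_{n+1}=k_n-e_n\Delta_n(s_n),\qquad s_{n+1}=\sigma_n(s_n,e_n).$$

The functions $\Delta_n\ge0$ and $\sigma_n$ are arbitrary, and may be tailored to $D$, to the training length $N$, and to the shape of the densities. The procedure has *$b$-digit increments* if every $\Delta_n(s)$ has the form $a2^i$, with integers $a,i$ and $0\le a<2^b$. The exponent $i$ is unrestricted. All the procedures that we construct have $b=1$.

A *linear procedure* is one whose final threshold is

$$k_N=-\sum_{n<N}h_ne_n,$$

with real coefficients $h_n$ fixed in advance. Its thresholds during training may be any functions of the earlier reinforcements. This class contains the one-state procedures, their weighted averages [2], and momentum methods with predetermined coefficients.

### 1.3. Criteria for the End of Training

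Training meets the *variance criterion* if

$$E(k_N-\theta)^2\le V,\tag{1}$$

and the *confidence criterion* if

$$P(|k_N-\theta|>r)\le\delta.\tag{2}$$

Here $V>0$ and $r>0$ are fixed. When the densities are bounded, $S$ is Lipschitz. Criterion (1) then controls both the variance of $S(k_N)$ and the distance of its mean from $S(\theta)$, which are the quantities studied in [1].

### 1.4. Earlier Work

The one-state procedure is a Robbins–Monro process [3]. Kesten [4] proposed reducing the increment only when the corrections change sign. Our counter procedure adapts this idea to a bounded memory.

With unrestricted memory and probing, noisy binary search takes $O(L+\ln(1/\delta))$ trials [5, 6]. Bisection with repeated trials takes $O(L\ln(L/\delta))$. Davis, Drusvyatskiy, and Charisopoulos [7] obtain the latter order for sharp optimization problems, using geometric step decay within an ensemble method. Sections 5 and 6 show how memory interpolates between these two orders.

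Cover [8] and Hellman and Cover [9] studied hypothesis tests in which the entire memory is finite. Here the threshold is stored exactly, and only the mechanism that selects the increment is finite. We know of no earlier trade-off between the size of that mechanism and the training length.

## 2. BASIC INEQUALITIES

### 2.1. Traps

The threshold stays put after a correct guess. If few increments of some size are available, all of them may be lost to correct guesses, and the threshold is left trapped at that distance from $\theta$.

The *items* of an $M$-state procedure are the $NM$ numbers $\Delta_n(s)$, labelled by $(n,s)$. The items of a linear procedure are the numbers $|h_n|$; for such a procedure we put $M=1$ and $b=0$.

Fix $Q\ge2$. A *scale* is a power of two $x\le D/8$. Relative to $x$, an item is *large* if it is at least $2^bx$, *small* if it is at most $x/Q$, and *middle* otherwise. Let $\mu(x)$ be the number of middle items. Call $x$ *admissible* if its small items sum to at most $x/8$. Put

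$$c_0=\min(p,\,1-\bar p,\,1/3).$$

**Lemma 1.** *Consider an $M$-state procedure with $b$-digit increments, or a linear procedure. Let $x_1>\dots>x_q$ be admissible scales, no two of which share a middle item. Then*

$$P(|k_N-\theta|\ge x_q/8)\ge c_0\Big[1-\prod_{i=1}^q\big(1-p^{\mu(x_i)}\big)\Big].\tag{3}$$

*Proof.* Attach to each item a uniform variable $U$ on $[0,1]$. These variables are independent of each other and of $\theta$. Generate $e_n$ from the variable of the item in use, in such a way that $e_n=0$ exactly when $U\le S(k_n)$. The item in use is determined by the past, so this gives the correct law. An item with $U\le p$ never produces a move.

*Case 1. The procedure has $M$ states.* Let $\mathcal B_i$ be the event that $U\le p$ for all middle items of $x_i$. These events are independent, with probabilities $p^{\mu(x_i)}$. Every large item is an integer multiple of $x_i$. Hence on $\mathcal B_i$ the final threshold is within $x_i/8$ of the lattice $x_i\mathbb Z$.

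Suppose that some $\mathcal B_i$ occurs, and take the least such $i$. This choice is independent of $\theta$. With conditional probability at least $1/3$, the point $\theta$ is at least $x_i/4$ from $x_i\mathbb Z$. This gives (3).

*Case 2. The procedure is linear.* Put $Y_t=-\sum_{n<t}h_ne_n$. Let $t_i-1$ be the last trial whose item is large for $x_i$, with $t_i=0$ if there is none. Then $t_1\le\dots\le t_q$.

Let $\mathcal B_i$ be the event that $U\le p$ for the middle items of $x_i$ at trials $n\ge t_i$. These events are independent, with probabilities at least $p^{\mu(x_i)}$. On $\mathcal B_i$ we have $|k_N-Y_{t_i}|\le x_i/8$.

The event $\mathcal A_i=\{|Y_{t_i}-\theta|\ge x_i/2\}$ has probability at least $c_0$. This is clear when $t_i=0$. Otherwise, condition on $\theta$ and the trials before $t_i-1$. If $|Y_{t_i-1}-\theta|\ge x_i/2$, a correct guess produces $\mathcal A_i$. If not, any error produces it.

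The disjoint events $\mathcal B_i\setminus\bigcup_{j>i}\mathcal B_j$ have union $\bigcup_i\mathcal B_i$. The $i$th depends only on the uniform variables of trials $n\ge t_i$, so it is independent of $\mathcal A_i$. Summing over $i$ gives (3). Q.E.D.

### 2.2. Counting the Scales

An item is middle for at most $g=b+\log_2Q+1$ consecutive scales. Hence

$$\sum_x\mu(x)\le NMg.\tag{4}$$

For an item $\Delta$, the sum of $\Delta/x$ over the scales for which it is small is at most $2/Q$. Hence

$$\text{at most }16NM/Q\text{ scales are inadmissible.}\tag{5}$$

Finally, $k_N$ takes at most $3^N$ values. The probability that $\theta$ is within a fixed distance of one of them is $O(3^N/D)$. Thus (1), or (2) with $\delta\le1/2$, requires

$$N\ge cL,\tag{6}$$

whatever the memory.

## 3. TWO TRAINING PROCEDURES

### 3.1. The Counter Procedure

Let $R\ge2$ and $A_j=A_0R^{-j}$, $0\le j\le J$, be powers of two. Suppose that $A_0>D$ and $A_J\ge2a>0$. Let $W$ and $n_1$ be positive integers with $\alpha=(R+2)/n_1\le1/2$. Write $H(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$.

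**Lemma 2.** *There is a procedure of length $N_1=(J+W)n_1$, with $W+1$ states, whose increments are zero or among the $A_j$, and which has the following property. Fix $\theta\in[-D,D]$. If $S\le p_1$ on $A_J\mathbb Z$ and $\kappa=e^{H(\alpha)}p_1^{1-\alpha}<1$, then*

$$P(|k_{N_1}-\theta|>2A_J)\le N_1P(|v_0-\theta|\ge a)+\frac{(J+1)\kappa^{Wn_1}}{1-\kappa}.\tag{7}$$

*When $W=1$, a single state suffices.*

*Proof.* The observer keeps a level $j$, initially 0. A level $j\le J$ is *open* during the trials $jn_1\le n<(j+W)n_1$. The rules are:

- If the current level is open, the increment is $A_j$. The first upward move completes the level, and $j$ increases by one.
- If the level has not yet opened, or if $j=J+1$, the increment is zero.
- If the level closes uncompleted, $j$ increases by one. We call this an *overrun*.

Only $j-\lfloor n/n_1\rfloor$ need be stored, and it takes $W+1$ values.

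The first term of (7) lets us assume that $|v_n-\theta|<a$ at every trial. A downward move then requires $k_n>\theta-a$, and an upward move requires $k_n<\theta+a$.

Before any overrun, completion of level $j$ leaves

$$\theta-a<k<\theta+a+A_j.\tag{8}$$

The upper bound is immediate. If the level contained a downward move, its final upward move undoes the last such move, which gives the lower bound. Otherwise the lower bound is inherited from the preceding level, or follows from $A_0>D$ when $j=0$.

By (8), a level contains at most $R+1$ downward moves, and so at most $R+2$ errors. Without an overrun the final distance is less than $2A_J$.

Suppose that the first overrun occurs at level $j$. Let $i\le j$ be the last level that was begun at its opening trial. The increment is nonzero throughout the $t=(j-i+W)n_1$ trials from $in_1$ to $(j+W)n_1-1$. These trials therefore contain at most $(j-i+1)(R+2)\le\alpha t$ errors.

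There are at most $e^{tH(\alpha)}$ ways to place so few errors, and each correct guess has conditional probability at most $p_1$. For given $i,j$, the probability is therefore at most $\kappa^t$. Summation gives (7).

For $W=1$, simply use $A_j$ throughout the $j$th block of $n_1$ trials. If $|k-\theta|\le a+RA_j$ initially, then $R$ errors bring this distance to at most $a+A_j$, and it stays within that bound for the rest of the block. A block has fewer than $R$ errors with probability at most $\kappa^{n_1}$. Q.E.D.

### 3.2. The Halving Procedure

Suppose that

$$|F(k)|\ge\varepsilon\quad\text{whenever }|k-\theta|\ge r/2.\tag{9}$$

Under (A1), this holds for some $\varepsilon>0$. Put $y=\max(0,|k-\theta|-r/2)$.

Let $\gamma\le\varepsilon/8$, $T\ge4/\gamma$, and $X$ be powers of two, with $\gamma$ fixed. A *phase of range $X$* consists of $T$ trials with increment $\Delta=X/(\gamma T)$. Trials with zero increment may be inserted between them. The phase moves the threshold by at most $X/\gamma$.

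Call the phase *regular* if all partial sums of $e_n-F(k_n)$, over its $T$ trials, are at most $\gamma T/4$ in absolute value.

**Lemma 3.** *Given the past, a phase is irregular with probability at most $2e^{-\gamma^2T/32}$. A regular phase replaces $y$ by at most $\max(X,y-X)$.*

*Proof.* The first assertion is Hoeffding's maximal inequality for martingales [10].

For the second, suppose by symmetry that the phase ends above $\theta+r/2$. If every trial began at or above that point, the threshold fell by at least $(\varepsilon-\gamma/4)T\Delta\ge X$. Otherwise consider the last trial that began below it. That trial ended at most $\Delta\le X/4$ above the point. The subsequent net rise was at most $\gamma T\Delta/2=X/2$. Q.E.D.

A *descent* from $X$ is a sequence of phases of ranges $X/2,X/4,\dots,X/2^i$. It needs no memory, and moves the threshold by at most $X/\gamma$. If its phases are regular, it takes $y\le X$ to $y\le X/2^i$.

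## 4. THE TIME–MEMORY THEOREM

### 4.1. Increments of Limited Precision, and Linear Procedures

**Theorem 1.** *Assume (A1)–(A3), fix $V>0$, and let $D$ be large.*

*(a) For every $M\ge1$, some $M$-state procedure with one-digit increments meets (1), for each $\theta\in[-D,D]$, with*

$$N\le C\Big[L+\frac{L^2}{M\ln(2+L/M)}\Big].$$

*(b) Every $M$-state procedure with $b$-digit increments that meets (1) has*

$$N\ge c\Big[L+\frac{L^2}{M(b+\ln L)}\Big].$$

*(c) Every linear procedure that meets (1) has $N\ge cL^2/\ln L$.*

Thus, for $b=O(\ln L)$ and $M\le L^{1-\eta}$ with $\eta>0$ fixed, the shortest training satisfies

$$NM\asymp L^2/\ln L.\tag{10}$$

*Proof.* (a) Apply Lemma 2 with $a=L^2$, $p_1=\bar p$, and $A_J\in[2a,4a)$. Choose $\alpha_0\le1/2$ so small that $\kappa<1$ at $\alpha=\alpha_0$. Put

$$W=\max\{1,\min(M-1,\lceil L\rceil)\},\qquad n_1=\lceil C_1(1+L/W)\rceil.$$

Let $R$ be the largest power of two with $R+2\le\alpha_0n_1$. Let $J$ be least with $A_0>D$, so that $J\le1+L/\ln R$ and $A_0\le RD$. The length $(J+W)n_1$ satisfies the asserted bound. If $C_1$ is large, (A3) and (7) give a failure probability at most $D^{-3}$.

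Now put $r=\sqrt{V/2}$, and descend from $2A_J$ to a range at most $r/2$. This takes $O(\ln L)$ phases. With $T=O(\ln L)$, they are all regular except with probability $L^{-5}$.

If both stages succeed, the final error is at most $r$. If only the descent fails, it is $O(L^2)$. In every case it is $O(NRD)$. Hence

$$E(k_N-\theta)^2\le V/2+O(L^{-1})+O(N^2R^2/D)\le V.$$

(b) By (6), only the second term needs proof, and we may assume $NM\le L^2$. Take $Q=L^2$. By (5), all but 16 scales are admissible. For each admissible $x$, Lemma 1 with $q=1$ gives $V\ge c_0p^{\mu(x)}x^2/64$. Hence

$$\mu(x)\ge\frac{2\ln x-O(1)}{\ln(1/p)}.$$

Summing over the admissible scales $x\ge\sqrt D$ gives $\sum_x\mu(x)\ge cL^2$. Now use (4).

(c) The proof of (b) applies with $M=1$ and $b=0$. Q.E.D.

**Example 1.** Two equally likely Gaussian signals of equal variance, with the larger mean for $u=1$, satisfy (A1)–(A3) with $p=1/2$. So do the triangular densities of [1]. For these detectors the best time-varying procedure takes order $L^2/\ln L$ trials. A memory with $\lceil\sqrt L\rceil$ states reduces this to order $L^{3/2}/\ln L$.

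**Example 2.** The increments in the examples of [1] are proportional to $(n+1)^{-\beta}$, with $0\le\beta\le1$. The argument for $\mathcal A_i$ in Lemma 1 shows that (1) forces $\Delta_{N-1}=O(1)$. It also requires $\sum_n\Delta_n\ge D/2$. Since $\sum_n\Delta_n\le\Delta_{N-1}N(1+\ln N)$, these procedures need $N\ge cD/\ln D$.

### 4.2. Arbitrary Real Increments

With unlimited precision, large increments can nearly cancel and imitate a small one. Lemma 1 then does not apply to procedures with memory. We use instead the fact that the signed sums of a few numbers occupy only a few scales.

**Theorem 2.** *Assume (A1)–(A3), fix $V>0$, and let $D$ be large. Every $M$-state procedure that meets (1), with arbitrary real increments, has*

$$N\ge\frac{cL^{3/2}}{\sqrt{M\ln L}}.$$

*In particular, $N=O(L)$ is possible only if $M$ is at least of order $L/\ln L$.*

*Proof.* By (6), we may assume $M\le L$ and $cL\le N\le L^2$. Divide the trials into $I=\lceil L/20\rceil$ consecutive *windows*, numbered from 0. Each has at most $\tau=\lceil N/I\rceil=O(N/L)$ trials, and some may be empty. Say that training *fails* if $|k_N-\theta|>\sqrt D$. By (1), this has probability at most $V/D$.

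A *configuration* at the start of window $i$ consists of a state, a threshold, and a bounded interval on which $\theta$ is uniform. Its failure probability is that of the procedure continued from there. The index $i=I$ denotes the end of training. Put

$$K=\Big\lfloor\frac{L}{2\tau\ln(1/p)}\Big\rfloor,\qquad \pi_j(i)=2^ip^{-j\tau}\,\frac VD\quad(0\le j\le K).$$

All the $\pi_j(i)$ are at most $1/2$. Among configurations at $i$ with failure probability at most $\pi_j(i)$, take the supremum of the interval lengths. Let $\lambda_j(i)$ be the larger of this supremum and $\sqrt D$. It is nondecreasing in $j$, and finite by the argument for (6). Also,

$$\lambda_j(0)\ge2D,\qquad\lambda_j(I)\le4\sqrt D.\tag{11}$$

*Step 1. Losing a window.* Generate the reinforcements from uniform variables, one for each trial. With probability at least $p^\tau$, all those of window $i$ are at most $p$. This event is independent of $\theta$, and makes every guess in the window correct. It leads to a configuration with the same interval. Hence

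$$\lambda_j(i)\le\lambda_{j+1}(i+1)\qquad(j<K).\tag{12}$$

*Step 2. Free scales.* Consider the sums, with coefficients $-1,0,1$, of the at most $\tau M$ items of window $i$. Put $B=256\tau$. Call a real number $x>0$ *free* if none of these sums lies in $(x/B,x)$. We claim that

$$x\text{ free and }\sqrt D\le x<\lambda_j(i)\quad\Longrightarrow\quad\lambda_j(i+1)\ge x/8.\tag{13}$$

Take a configuration with failure probability at most $\pi_j(i)$, whose interval $\mathcal J$ is longer than $x$. Write $v_n=\theta+\xi_n$. The pairs $(u_n,\xi_n)$ are independent of $\theta$. By (A3), with probability at least $7/8$ we have $|\xi_n|\le x/(2B)$ throughout the window. Condition on any such pairs.

Each trial now compares $\theta$ with the *cut point* $k_n-\xi_n$. The possible histories divide $\mathcal J$ into intervals, which we call *cells*. The point $\theta$ is conditionally uniform on its cell, and each final cell gives a configuration at $i+1$. Since $x$ is free, two cut points of the same history are either at most $2x/B$ apart or at least $x/2$ apart.

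Suppose that the final cell is shorter than $x/8$. One possibility is that $\theta$ lies within $x/8$ of an end of $\mathcal J$. This has probability at most $1/4$.

Otherwise both ends of the cell are cut points, so its length is at most $2x/B$. Take the earliest cut point within $2x/B$ of its left end. This point is within $4x/B$ of $\theta$, and all earlier cut points are at least $x/4$ from $\theta$. The cell just before that trial therefore has length at least $x/4$. Given a cell so long, the chance that $\theta$ is within $4x/B$ of the next cut point is at most $32/B$. The total over the window is at most $1/8$.

Thus, with probability at least $1/2$, we reach a configuration of length at least $x/8$. One such configuration must have failure probability at most $2\pi_j(i)=\pi_j(i+1)$. This proves (13).

*Step 3. Summation.* By (13), the interval $(8\lambda_j(i+1),\lambda_j(i))$, which may be empty, contains no free number. By (12), these intervals are disjoint for different $j$. By Appendix 1, the numbers that are not free have logarithmic measure $O(\tau M\ln L)$. Hence

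$$\sum_{j=0}^K\big[\ln\lambda_j(i)-\ln\lambda_j(i+1)-\ln8\big]\le C\tau M\ln L.$$

Sum over $i$ and use (11):

$$(K+1)\,(L/2-\ln2-I\ln8)\le CI\tau M\ln L.$$

The second factor on the left is at least $L/4$, and $K+1\ge cL/\tau$. Therefore $\tau^2\ge cL/(M\ln L)$. Since $N\ge cL\tau$, the theorem follows. Q.E.D.

## 5. TRAINING TO A PRESCRIBED CONFIDENCE

For criterion (2) the leading constant can be identified. Put

$$m=\ln(L/\delta).$$

**Theorem 3.** *Assume (A1)–(A3), fix $r$ and $b$, and let $D\to\infty$ with $\delta\le c_0/2$.*

*(a) Every $M$-state procedure with $b$-digit increments that meets (2) has*

$$N\ge(1-o(1))\frac{Lm}{M\ln(1/p)\ln m}.$$

*The same bound, with $M=1$, holds for every linear procedure.*

*(b) Suppose that $\rho=1/2$, $\ln(1/\delta)\le\sqrt L$, and $\ln M=o(\ln m)$. Then a procedure with one-digit increments and $M+1$ states meets (2) with*

$$N\le(1+o(1))\frac{Lm}{M\ln2\,\ln m}.$$

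*When $M=1$, a single state suffices.*

The two expressions agree when $p=1/2$, as in Example 1. The extra state in (b) has increment zero. Zero items contribute nothing to (4) or (5), so (a) remains true when such states are allowed without charge.

*Proof.* (a) Fix a small $\eta>0$, and suppose that

$$NM\le(1-3\eta)\frac{Lm}{\ln(1/p)\ln m}.$$

Take $Q=m$, so that $g\sim\log_2m$. Consider the $(1+o(1))L/\ln2$ scales greater than $8r$. By (5), only $o(L)$ of them are inadmissible. By (4), their average value of $\mu(x)$ is at most $(1-3\eta+o(1))m/\ln(1/p)$.

Markov's inequality shows that a fraction at least $\eta$ of them are admissible and satisfy $p^{\mu(x)}\ge e^{-(1-\eta)m}$. Keep every $\lceil g\rceil$th of these. We obtain $q\ge c\eta L/\ln m$ scales with no middle item in common. Moreover,

$$qe^{-(1-\eta)m}=\delta Z,\qquad Z=(q/L)e^{\eta m}\to\infty.$$

By Lemma 1, the failure probability is at least

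$$c_0(1-e^{-\delta Z})\ge0.6\,c_0\min(1,\delta Z)>\delta.$$

This contradicts (2).

(b) Fix $\eta>0$. In Lemma 2 take

$$a=L^2,\qquad A_J\in[ae^{2m},2ae^{2m}),\qquad W=M,\qquad n_1=\Big\lceil\frac{(1+\eta)m}{M\ln2}\Big\rceil.$$

Let $R$ be the largest power of two not exceeding $n_1/\ln n_1$, and let $J$ be least with $A_0>D$. Then $\alpha\to0$ and $\ln R\sim\ln m$.

The probability that $\theta$ is within $a$ of $A_J\mathbb Z$ is $O(e^{-2m})=o(\delta)$. For every other $\theta$, the success probability on this lattice is at most

$$p_1=\tfrac12+P(|v_0-\theta|\ge a).$$

Thus $\kappa\to1/2$. The right side of (7) is at most $o(\delta)+O(L)e^{-(1+\eta/2)m}=o(\delta)$.

Finish with a descent from $2A_J$ to a range at most $r/2$. It has $O(m)$ phases, and $T=O(m)$ makes its failure probability at most $\delta/2$. The total length is at most

$$(1+\eta+o(1))\frac{Lm}{M\ln2\,\ln m}+O(m^2).$$

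The last term is negligible, and $\eta$ is arbitrary. Q.E.D.

## 6. UNKNOWN CONSTITUENT DENSITIES

The counter procedure relies on the rarity of wrong-way moves far from $\theta$. We now drop (A1)–(A3) and assume only (9). Wrong-way moves may then be frequent over the whole range of the search.

**Theorem 4.** *Fix $r,\varepsilon>0$. For large $D$, any $M\ge1$, and any $\delta\le1/2$, there is an $M$-state procedure with one-digit increments and length*

$$N\le C\,(L+Lm/M+m^4)$$

*that meets (2) for every pair of densities whose $F$ has a zero $\theta\in[-D,D]$ satisfying (9). The constant $C$ depends only on $r$ and $\varepsilon$.*

For $\varepsilon<1/2$, this class contains the translates of a narrow Gaussian pair. Suppose that $m\le L^{1/4}$ and that $\delta$ is below a small constant. By (6) and Theorem 3(a), the length is then optimal within a factor $O(\ln m)$ among procedures with a fixed number of digits.

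*Proof.* We use backtracking, as in the noisy search of Feige, Raghavan, Peleg, and Upfal [11]. The observer stores only its lag behind a fixed timetable.

*The procedure.* Let $W\ge1$ and $\omega\ge\omega_0$ be integers, where $\omega_0$ is a large constant. Put $\ell=\omega^3$ and $X_j=X_02^{-j\ell}$ for all integers $j$, with $X_0$ a power of two in $[D,2D)$. Choose $T=O(\omega)$ so that a phase is irregular with probability at most $e^{-2\omega}$. Let $G$ be greatest with $X_G\ge r$.

Training proceeds in rounds $t=0,\dots,G-1$. The observer has a level $j\le t$, initially 0. A round has two parts.

1. Run a phase of range $X_j$. Before each of its $T$ trials, apply the test of Appendix 2, with parameter $2\omega$, to $F$ and to $-F$. An *alarm* occurs if all $T$ answers for $F$ are yes, or all $T$ answers for $-F$ are yes.
2. If there is no alarm, descend from $X_j/\gamma$ to $X_{j+2}$, and replace $j$ by $\min(j+2,t+1)$. If there is an alarm, use increment zero for the same number of trials, and replace $j$ by $j-1$.

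Every round has the same length, $O(\omega^4)$. As long as $t-j\le W$, the procedure needs at most $(W+1)M_0$ states, with $M_0$ constant. We analyze it with no limit on $t-j$, and count any excess over $W$ as a failure.

*One round.* Call a round *good* if its phases are regular and its tests make no error. Given the past, a round is bad with probability $O(T+\ell)e^{-2\omega}\le e^{-\omega}$. A good round has two properties.

First, $y\le X_j$ excludes an alarm. Indeed, $T$ answers of yes for $F$ would mean that $F>\varepsilon/2$ at all $T$ thresholds. The first $T-1$ trials would then lower the threshold by at least

$$[(T-1)\varepsilon/2-\gamma T/4]\,\Delta>2X_j.$$

Since $|k-\theta|\le2X_j$ initially, the last of those thresholds would lie below $\theta$, a contradiction. The argument for $-F$ is symmetric.

Second, $y>X_j/\gamma$ forces an alarm, because the phase cannot come within $r/2$ of $\theta$.

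By Lemma 3, a good round without an alarm therefore ends with $y\le X_{j+2}$. A good round with an alarm begins with $y>X_j$, and does not increase $y$.

*All rounds.* Let $d$ be the least nonnegative integer with $y\le X_{j-d}$. Put

$$\Phi=t-j+3d.$$

Initially $\Phi=0$. A good round without an alarm makes $d=0$ and reduces a positive lag by one. A good round with an alarm raises the lag by two and reduces $d$ by at least one. In both cases $\Phi$ is replaced by at most $\max(\Phi-1,0)$.

Any round moves the threshold by at most $2X_j/\gamma^2\le X_{j-1}$, and so ends with $y\le X_{j-d-2}$. It therefore raises $d$ by at most 4, and $\Phi$ by at most 14.

Let $\zeta_t=-1$ for a good round and $\zeta_t=14$ for a bad one. If $\Phi$ ever exceeds $W$, then some sum of consecutive $\zeta_t$ exceeds $W$. But

$$E(e^{\omega\zeta_t/15}\mid\text{past})\le2e^{-\omega/15}\le1.$$

Apply the maximal inequality for nonnegative supermartingales from each starting round. The probability that $\Phi$ ever exceeds $W$ is at most $Ge^{-\omega W/15}$.

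*Choice of parameters.* If $M\ge2M_0$, take

$$W=\min(\lfloor M/M_0\rfloor-1,\lceil m\rceil),\qquad\omega=\max(\omega_0,\lceil30m/W\rceil).$$

Since $G\le L$, the preceding probability is at most $\delta/2$. The rounds take $O(G\omega^4)=O(L\omega)=O(L+Lm/M)$ trials.

If $\Phi\le W$ at the end, then $y\le X_{G-W}<r2^{\ell(W+1)}$. A final descent with $O(\ell W)=O(m^3)$ phases, each of $O(m)$ trials, reaches $y\le r/2$ except with probability $\delta/2$.

If $M<2M_0$, use a single descent from $X_0$ with $T=O(m)$. Its length is $O(Lm)=O(Lm/M)$. Q.E.D.

## 7. CONCLUDING REMARKS AND SUMMARY

Under (A1)–(A3), the best time-varying procedure meets the variance criterion in order $L^2/\ln L$ trials. It holds the increment constant for long stretches and then cuts it by a large factor. No linear procedure improves this order.

A finite memory shortens training in the proportion given by (10), within the stated limits on $M$ and $b$. To reach the order $L$, about $\log_2L$ bits are sufficient. At least $\log_2L-O(\ln\ln L)$ bits are necessary, even with exact real increments.

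For the engineer, these results give the size of the register needed to control the increments. For the statistician, they measure the advantage of adaptive gains over predetermined ones. For the psychophysicist, they bound the speed of an error-correcting observer in terms of its memory.

Two questions remain open.

1. Does (10) hold for arbitrary real increments? We have proved this for $M=1$. For $M\ge2$ we have only Theorem 2.
2. Is the upper bound of Theorem 1(a) of the right order when $M$ is close to $L$?

## APPENDIX 1

The following is a variant of a lemma of Goemans, reported by Radzik [12].

**Theorem A1.** *Consider the sums of $d\ge1$ real numbers with coefficients $-1,0,1$, and let $B\ge2$ be an integer. Let $\mathcal E$ be the set of $x>0$ for which some sum lies in $(x/B,x)$. Then $\int_{\mathcal E}dx/x=O(d\ln(dB))$.*

*Proof.* Assume that there is a positive sum, and let $a_1$ be the least. Let $a_{j+1}$ be the least sum that is at least $Ba_j$, and suppose that this sequence ends at $a_q$. Every positive sum lies in some $[a_j,Ba_j)$. Hence $\mathcal E\subset\bigcup_j(a_j,B^2a_j)$, and the integral is at most $2q\ln B$.

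The $B^q$ numbers $\sum_jt_ja_j$, with integers $0\le t_j<B$, are distinct. Each is an integer combination of the $d$ given numbers, with coefficients at most $qB$ in absolute value. Therefore

$$q\ln B\le d\ln(3qB).$$

If $q\le2d$, we are done. Otherwise this inequality gives $q\ln B\le2d\ln(3q)$. It follows that $q=O(d^2)$, and then that $q\ln B=O(d\ln 2d)$. Q.E.D.

## APPENDIX 2

The test below uses runs, as in Cover [8], and the series-parallel amplification of Moore and Shannon [13].

**Theorem A2.** *Fix $\varepsilon>0$. For each integer $\omega\ge1$, there is a test using $O(\omega^3)$ trials at a fixed threshold $k$, and a number of states depending only on $\varepsilon$. Except with probability at most $e^{-\omega}$, it answers yes if $F(k)\ge\varepsilon$, and no if $F(k)\le\varepsilon/2$. The same holds for $-F$.*

*Proof.* A *vote* consists of $T_0$ trials. It is positive if their reinforcements sum to at least $3\varepsilon T_0/4$. Choose the constant $T_0$ so that, under either hypothesis, a vote is misleading with probability at most $1/16$.

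Let $\nu$ be the least integer with $8^\nu\ge6\omega$. A *run* consists of $\nu$ votes, and succeeds if all are positive. A *group* consists of $2\omega2^\nu$ runs, and succeeds if some run does. The test uses $\omega$ groups, and answers yes if all succeed.

If $F(k)\ge\varepsilon$, a run succeeds with probability at least $2^{-\nu}$. A group then fails with probability at most $e^{-2\omega}$, and the test errs with probability at most $\omega e^{-2\omega}\le e^{-\omega}$.

If $F(k)\le\varepsilon/2$, a group succeeds with probability at most $2\omega8^{-\nu}\le1/3$. The test then errs with probability at most $3^{-\omega}$.

The length is $2T_0\nu2^\nu\omega^2=O(\omega^3)$. The trial number determines where votes, runs, and groups begin. The memory therefore holds only the partial sum of the current vote and three flags. For $-F$, negate the reinforcements. Q.E.D.

## REFERENCES

1. SKLANSKY, J., AND BERSHAD, N. J. (1969). The dynamics of time-varying threshold learning. *Information and Control* **15**, 455–486.
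2. POLYAK, B. T., AND JUDITSKY, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30**, 838–855.
3. ROBBINS, H., AND MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22**, 400–407.
4. KESTEN, H. (1958). Accelerated stochastic approximation. *Ann. Math. Statist.* **29**, 41–59.
5. BURNASHEV, M. V., AND ZIGANGIROV, K. SH. (1974). An interval estimation problem for controlled observations. *Problems Inform. Transmission* **10**, 223–231.
6. GRETTA, L., AND PRICE, E. (2023). Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840.
7. DAVIS, D., DRUSVYATSKIY, D., AND CHARISOPOULOS, V. (2019). Stochastic algorithms with geometric step decay converge linearly on sharp functions. arXiv:1907.09547.
8. COVER, T. M. (1969). Hypothesis testing with finite statistics. *Ann. Math. Statist.* **40**, 828–835.
9. HELLMAN, M. E., AND COVER, T. M. (1970). Learning with finite memory. *Ann. Math. Statist.* **41**, 765–782.
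10. HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.
11. FEIGE, U., RAGHAVAN, P., PELEG, D., AND UPFAL, E. (1994). Computing with noisy information. *SIAM J. Comput.* **23**, 1001–1018.
12. RADZIK, T. (1992). Newton's method for fractional combinatorial optimization. *Proc. 33rd IEEE Symposium on Foundations of Computer Science*, 659–669.
13. MOORE, E. F., AND SHANNON, C. E. (1956). Reliable circuits using less reliable relays. *J. Franklin Inst.* **262**, 191–208, 281–297.
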